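# Throughput, Spectral Gap and Buffer Size: The Limits of Topology Design for Distributed Machine Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed gradient methods with fine-grained synchronization, each executor waits only for its predecessors in a dependency graph. This graph trades throughput against the spectral gap of the consensus matrix. We determine the best tradeoff over all graphs, up to universal constant factors, when computation times are i.i.d. with finite mean, communication is instantaneous, and the weights are doubly stochastic. For every number $n$ of executors, every buffer size, and every required gap below an absolute constant, we prove a lower bound on the time per iteration. We also construct a bounded-degree graph that matches it for all distributions at once. Optimal graphs may need one-way links and large buffers. For Pareto times of shape 3, the largest gap compatible with non-vanishing throughput has order $(\ln n)^2/n$ on undirected graphs. On directed graphs it grows linearly with the buffer size, up to order $(\ln n)/\sqrt n$.**

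## I. Introduction

When a model is trained on a cluster, a few slow tasks can keep all other executors idle. One remedy is to replace the global barrier by a *dependency graph*, so that each executor waits only for those whose estimates it averages [2]. Fewer dependencies shorten each iteration. They also tend to reduce the spectral gap $\gamma$ of the averaging matrix, and the standard bounds on the number of iterations grow as $1/\gamma$ [3], [4].

Neglia, Calbi, Towsley and Vardoyan [1] studied this tradeoff. They approximated the time per iteration by a function of the degree, and optimized the degree of ring lattices and of undirected expanders. Their buffers are large enough never to block a sender. Several questions remain. What is the highest throughput of *any* graph with a given gap? Does the direction of the links matter? And do the large buffers buy anything?

We answer these questions up to universal constants, for i.i.d. computation times with finite mean, doubly stochastic weights, and required gaps below an absolute constant. Suppose that a sender may run at most $b$ iterations ahead of a receiver. Then the gap and the buffers affect the best throughput only through the length

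$$\ell=\left\lceil \min\left\{\sqrt{b/\gamma},\ 1/\gamma\right\}\right\rceil. \tag{1}$$

On every graph, the set of executors that depend on a given task doubles every $O(\ell)$ iterations until it covers the network. We construct graphs on which it spreads no faster, and we express their iteration time through those of cliques and of the cycle (Theorem II.1).

The construction rests on the fact that one-way links can be nearly free. With large buffers, one can add links to the directed cycle until *every pair* of executors is joined, and keep at least half of the throughput for every distribution. The gap meanwhile rises from order $n^{-2}$ to at least $1/(4n)$.

Sect. II describes the model and states the main result. Sect. III proves the lower bound, and Sect. IV gives the construction. Sect. V evaluates the tradeoff and its effect on convergence guarantees. Sect. VI discusses earlier work.

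## II. Notation and Background

The dependency graph $\mathcal G=(\mathcal V,\mathcal E)$ is directed and strongly connected, with $n\ge2$ nodes. A *consensus matrix* for $\mathcal G$ is a doubly stochastic matrix $P$ such that $p_{ij}=0$ unless $i=j$ or $(j,i)\in\mathcal E$. Its gap is $\gamma(P)=1-\sigma_2(P)$, where $\sigma_2$ is the second largest singular value. To minimize $F=\frac1n\sum_iF_i$ over a closed convex set $X$, the distributed subgradient method (DSM) iterates

$$\mathbf x_i(k+1)=\Pi_X\Big(\sum_j p_{ij}\mathbf x_j(k)-\alpha\,\mathbf g_i(k)\Big), \tag{2}$$

where $\mathbf g_i(k)$ is a subgradient of $F_i$ at $\mathbf x_i(k)$.

The $k$-th computation of node $i$ is the *task* $(i,k)$. The durations $\tau_i(k)$ are independent copies of a random variable $\tau\ge0$ with $0<\mathbb E\tau<\infty$. As in [1], the system is a fork-join network with blocking [5], with one initial job on each edge. Each buffer has $b+1$ places, where $b\in\{1,2,\dots,\infty\}$. The completion times satisfy

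$$T_i(k)=\tau_i(k)+\max\Big\{T_i(k-1),\ \max_{(j,i)\in\mathcal E}T_j(k-1),\ \max_{(i,j)\in\mathcal E}T_j(k-b)\Big\}, \tag{3}$$

with $T_i(k)=0$ for $k\le0$. The last term is absent if $b=\infty$. The token queues of [6] enforce this kind of constraint in practice.

Let $\rho(u,v)$ be the distance from $u$ to $v$ when an edge costs $1$ forwards and $b$ backwards. Task $(u,k)$ *precedes* $(v,k')$ if $k'>k$ and $k'-k\ge\rho(u,v)$. A *chain* is a totally ordered set of tasks, and its weight is the sum of their durations. Unrolling (3) shows that $T(K)=\max_iT_i(K)$ is the weight of the heaviest chain in the first $K$ iterations. By subadditivity, the *iteration time*

$$\theta_b(\mathcal G)=\lim_{K\to\infty}\frac{\mathbb E\,T(K)}{K}=\inf_{K}\frac{\mathbb E\,T(K)}{K} \tag{4}$$

exists. The throughput is its inverse.

If every edge lies on a directed cycle of length at most $b+1$, then $\rho$ is the ordinary directed distance, and we say that there is *no blocking*. This is the case in [1], where $b$ is the diameter. It is also the case for every undirected graph, already at $b=1$.

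We write $\theta_{\rm cycle}(n)$ for the iteration time of the directed cycle without blocking. We write $M(m)$ for the expected maximum of $m$ independent copies of $\tau$, which is the iteration time of a clique with $m$ nodes. For integers $\ell\ge1$, define

$$A(n,\ell)=\sup_{j=1,2,\dots}\frac{M\big(j\ell\cdot\min\{2^j\ell,n\}\big)}{j},\qquad \Psi(n,\ell)=\theta_{\rm cycle}(n)+\frac{A(n,\ell)}{\ell}. \tag{5}$$

**Theorem II.1.** *There are universal constants $C,\gamma_0>0$ with the following properties. Let $n\ge2$, $b\in\{1,2,\dots,\infty\}$ and $\gamma\in(0,1]$, and let $\ell$ be given by (1).*

*(a) If $\mathcal G$ has $n$ nodes and a consensus matrix with $\gamma(P)\ge\gamma$, then $\theta_b(\mathcal G)\ge\Psi(n,\ell)/235$ for every distribution of $\tau$.*

*(b) If $\gamma\le\gamma_0$, there is a graph $\mathcal G$ with $n$ nodes and degrees at most $C$, having a consensus matrix with $\gamma(P)\ge\gamma$ and all $p_{ii}\ge1/2$, such that $\theta_b(\mathcal G)\le C\,\Psi(n,\ell)$ for every distribution of $\tau$. If $b=1$, the graph is undirected and $P$ is symmetric.*

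Let $\theta^*(n,\gamma,b)$ be the least iteration time of an $n$-node graph that admits gap at least $\gamma$. The theorem says that $\theta^*\asymp\Psi(n,\ell)$ for $\gamma\le\gamma_0$. The case $b=1$ gives the optimum among undirected graphs. The symbols $\asymp$ and $O(\cdot)$ hide universal constants unless we say otherwise.

The proofs use one more quantity. Fill an $m\times m$ array with independent copies of $\tau$. Let $\Lambda(m)$ be the expected weight of the heaviest *monotone* set, that is, a sequence of distinct cells that is nondecreasing in both coordinates. We need four facts.

**F1.** $M$ and $\Lambda$ are nondecreasing. For integers $q\ge1$, splitting into blocks gives $M(qm)\le qM(m)$ and $q\Lambda(m)\le\Lambda(qm)\le q^2\Lambda(m)$. Hence $\Lambda(m)/m\le2\Lambda(n)/n$ for $m\le n$. Also $M(m^2)\le\Lambda(m)$.

**F2.** If $t\ge2M(m)$, then $\Pr(\tau>t)\le1/m$ and $\mathbb E[\tau\mathbf 1_{\tau>t}]\le2M(m)/m$. Indeed, Markov's inequality gives $\Pr(\tau\le t)^m\ge1/2$, which implies the first bound. For the second, restrict the expected maximum to the event that exactly one of the $m$ copies exceeds $t$.

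**F3.** Consider finitely many independent weights in $[0,a]$, and let $Y$ be the largest total weight of a set from a fixed family. Then $Y/a$ is self-bounding: zeroing one weight lowers it by at most $1$, and these decrements sum to at most $Y/a$. By [7, Thm. 6.12], for $0\le\lambda\le1$,

$$\ln\mathbb E\,e^{\lambda Y/a}\le(e^\lambda-1)\,\mathbb EY/a\le2\lambda\,\mathbb EY/a.$$

**F4.** By Jensen's inequality, $\mathbb E\max_iZ_i\le a\ln\sum_i\mathbb E\,e^{Z_i/a}$ for every $a>0$.

## III. Iteration Time: Lower Bounds

We begin with a greedy bound, a variant of the layering argument in [8]. Let $\mathcal B(u,t)=\{v:\rho(u,v)\le t\}$.

**Proposition III.1.** *Let $t,m,h$ be positive integers. If $|\mathcal B(u,t)|\ge m$ for every $u$, then $\theta_b(\mathcal G)\ge M(mh)/(t+h)$.*

*Proof.* Divide the iterations into periods of length $t+h$, and start at any node. In each period, take $m$ nodes of $\mathcal B(u,t)$, where $u$ is the current node. Select the longest of their $mh$ tasks in the last $h$ iterations of the period, and move to its node. The selected tasks form a chain. Each has mean duration $M(mh)$, because $u$ depends only on earlier periods. □

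### A. Cycle

Assume that the nodes have integer *heights* and that no edge raises the height by more than one. Edges may lower it by any amount. The next observation underlies the construction of Sect. IV as well.

**Proposition III.2.** *Suppose that the nodes have such heights and that there is no blocking. Take a set of nodes with distinct heights in $\{1,\dots,H\}$. The heaviest chain among their tasks in $K$ consecutive iterations has mean weight at most $\Lambda(H+K)$.*

*Proof.* Label these tasks by height $z$ and iteration $k\in\{1,\dots,K\}$. If $(z,k)$ precedes $(z',k')$, then $k<k'$ and $z'-z\le k'-k$. Thus the injective map $(z,k)\mapsto(k,\,k-z+H)$ sends chains to monotone sets in an array of side $H+K$. □

We can now show that no graph beats the cycle by more than a constant factor, even if it contains no long cycle.

**Proposition III.3.** *We have $\theta_{\rm cycle}(n)\le4\Lambda(n)/n$. Moreover, $\theta_b(\mathcal G)\ge\Lambda(n)/(56n)$ for every $b$ and every $\mathcal G$ with $n$ nodes.*

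*Proof.* Number the nodes of the cycle consecutively and use the numbers as heights. The first claim follows from (4) and Proposition III.2 with $H=K=n$.

For the second claim we may take $b=\infty$, since finite buffers only add chains. Write $\theta=\theta_\infty(\mathcal G)$, and let $D<n$ be the diameter. Proposition III.1 gives

$$M(nD)\le2D\theta. \tag{6}$$

The graph has a directed path of distinct nodes $v_1,\dots,v_D$. The injective map $(x,y)\mapsto(v_x,\,x+y-1)$ sends monotone sets of a $D\times D$ array to chains in the first $2D-1$ iterations. Repeat this every $3D$ iterations. The chains can be concatenated, because more than $D$ iterations separate them. Hence

$$\Lambda(D)\le3D\theta. \tag{7}$$

It remains to pass from scale $D$ to scale $n$. Put $q=\lceil n/D\rceil$ and $a=2M(nD)$, so that $n\le qD\le2n$. In an array of side $qD$, the entries above $a$ have expected sum at most $(qD)^2a/(nD)\le2qa$, by F2. Set those entries to zero and cut the array into squares of side $D$.

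Every monotone set lies in one of at most $4^q$ monotone sequences of $2q-1$ squares. The heaviest monotone sets of different squares have independent weights, each with mean at most $\Lambda(D)$. By F3 with $\lambda=1$ and F4,

$$\Lambda(n)\le2qa+qa\ln4+4q\Lambda(D)\le4q\big(a+\Lambda(D)\big).$$

By (6) and (7), this is at most $28qD\theta\le56n\theta$. □

### B. Graphs with a given gap

A spectral gap forces balls to grow. We adapt the test-function argument of Alon and Milman [9]. In our setting the distance from a set can fall by as much as $b$ along an edge. Double stochasticity makes such falls rare, and this is why (1) contains $\sqrt b$ rather than $b$.

**Proposition III.4.** *If $\gamma(P)\ge\gamma$, then $|\mathcal B(u,10j\ell)|\ge\min\{2^j\ell,n\}$ for every node $u$ and every integer $j\ge1$.*

*Proof.* Let $r=4\ell$. For a nonempty set $S$, let $S^+=\{v:\rho(S,v)\le r\}$. We claim that

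$$|S^+|\le n/2\quad\Longrightarrow\quad|S^+|\ge2|S|. \tag{8}$$

Set $f(v)=\max\{0,\,1-\rho(S,v)/r\}$ and $\delta_{uv}=f(u)-f(v)$. On every edge $(u,v)$,

$$-\min\{b,r\}/r\le\delta_{uv}\le1/r.$$

Because $P$ is doubly stochastic, $\sum_{u,v}p_{vu}\delta_{uv}=0$. The positive and negative terms therefore have the same total absolute value. This total is at most $|S^+|/r$, since $\delta_{uv}>0$ requires $u\in S^+$. Consequently

$$f^\intercal(I-P)f=\frac12\sum_{u,v}p_{vu}\delta_{uv}^2\le\frac{1+\min\{b,r\}}{2r}\cdot\frac{|S^+|}{r}\le\frac{\min\{b,r\}}{r^2}\,|S^+|.$$

Let $\bar f$ be the mean of $f$. As $f=1$ on $S$ and $f=0$ outside $S^+$,

$$f^\intercal(I-P)f\ge\gamma\sum_v\big(f(v)-\bar f\big)^2\ge\gamma\,\frac{|S|(n-|S^+|)}{n}\ge\frac{\gamma|S|}{2}.$$

Thus $|S^+|/|S|\ge\gamma r^2/(2\min\{b,r\})$. By (1), either $r^2\ge16b/\gamma$ or $r\ge4/\gamma$. In both cases (8) follows.

Strong connectivity gives $|\mathcal B(u,\ell)|\ge\min\{\ell,n\}$. Applying (8) $j$ times shows that $\mathcal B(u,5j\ell)$ has at least $2^j\ell$ nodes or more than $n/2$ nodes. This proves the proposition if $2^j\ell\le n/2$.

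Otherwise, every ball of radius $5j\ell$ has more than $n/2$ nodes. The same argument for the reversed graph and $P^\intercal$ shows that every set $\{u:\rho(u,v)\le5j\ell\}$ does too. Any two such sets meet, so all distances are at most $10j\ell$. □

*Proof of Theorem II.1(a).* Combine Propositions III.1 and III.4, with $t=10j\ell$ and $h=j\ell$. This gives $A(n,\ell)/\ell\le11\,\theta_b(\mathcal G)$. Proposition III.3 gives $\theta_{\rm cycle}(n)\le224\,\theta_b(\mathcal G)$. □

## IV. The Fastest Dependency Graph for a Given Gap

Proposition III.2 places no limit on the edges that lower the height. We use such edges to raise the gap.

### A. One-way links

For an undirected graph $\mathcal U$, let $\mathcal D(f)$ be the sum of $(f(u)-f(v))^2$ over its edges. Its algebraic connectivity $\lambda(\mathcal U)$ is the best constant in the inequality $\mathcal D(f)\ge\lambda\sum_v(f(v)-\bar f)^2$. For a single node we set $\lambda=\infty$.

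**Proposition IV.1.** *Let $\mathcal G$ be the union of a family of directed cycles, with at most $m$ of them through any node. Let $\mathcal U$ be a simple undirected graph on the same nodes, each of whose edges appears in $\mathcal G$ in some direction. Then $\mathcal G$ has a consensus matrix with all $p_{ii}\ge1/2$ and $\gamma(P)\ge\lambda(\mathcal U)/(8m)$. It is symmetric if all the cycles have length two.*

*Proof.* For a cycle $Z$ of the family, let $Q_Z$ be the permutation matrix that passes values one step along $Z$ and fixes the other nodes. Set

$$P=I+\frac1{2m}\sum_Z(Q_Z-I).$$

Both $P$ and $2P-I$ are doubly stochastic. Expanding $\|(2P-I)f\|^2\le\|f\|^2$ gives

$$\|Pf\|^2\le f^\intercal Pf. \tag{9}$$

If $\bar f=0$, then

$$f^\intercal Pf=\|f\|^2-\frac1{4m}\sum_Z\sum_{(u,v)\in Z}\big(f(u)-f(v)\big)^2\le\Big(1-\frac{\lambda(\mathcal U)}{4m}\Big)\|f\|^2.$$

Taking square roots bounds $\sigma_2(P)$. If $Z$ has length two, $Q_Z$ is symmetric. □

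The simplest application is the example announced in Sect. I. Let $\mathcal H_n$ have nodes $1,\dots,n$, the edges $(i,i+1)$, and all edges $(j,i)$ with $j>i$.

**Proposition IV.2.** *The graph $\mathcal H_n$ has a consensus matrix with gap at least $1/(4n)$. If $b\ge n-1$, then $\theta_b(\mathcal H_n)\le2\,\theta_{\rm cycle}(n)$ for every distribution of $\tau$.*

*Proof.* Use the cycles $i\to i+1\to\dots\to j\to i$ for $i<j$. There are fewer than $n^2/2$ of them. Take $\mathcal U$ to be the clique, for which $\lambda=n$, and apply Proposition IV.1.

For $b\ge n-1$ there is no blocking. Map task $(z,k)$ of $\mathcal H_n$ to task $(k\bmod n,\ 2k-z+n)$ of the cycle. Two tasks with the same image satisfy $k\equiv k'\pmod n$ and $2|k-k'|<n$, so the map is injective.

If $(z,k)$ precedes $(z',k')$, then $z'-z\le k'-k$. Their images are thus at least $k'-k$ iterations apart and at most $k'-k$ edges apart. Chains map to chains, so $\mathbb E\,T(K)$ for $\mathcal H_n$ is at most $\mathbb E\,T(2K+n)$ for the cycle. □

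### B. Columns on an expander

To obtain larger gaps, we join many short, sparse versions of $\mathcal H_n$ along an expander.

Fix constants $d\ge2$ and $\lambda_0\in(0,1]$ such that, for every $m\ge1$, some graph $\mathcal X_m$ on $m$ nodes has maximum degree at most $d$ and $\lambda(\mathcal X_m)\ge\lambda_0$. Bounded-degree expanders exist in all large sizes [10], and paths cover the remaining sizes. Put $\chi=d+1$.

Let $w\le b$ and $s$ be positive integers. Set $h=ws$ and $H=2\chi h$, assume $H\le n$, and let $N=\lfloor n/H\rfloor$. There are $N$ *columns*. Column $x$ consists of the nodes $(x,z)$ with heights $z=1,\dots,H$. We partition the heights into intervals in two ways: into $2\chi s$ *floors* of length $w$, and into $2\chi$ *zones* of length $h$, numbered upwards.

First define an undirected graph $\mathcal U$.

1. In each column, place a copy of $\mathcal X_w$ on each floor, with the same ordering of its nodes. Join $(x,z)$ to $(x,z+w)$ whenever both exist.
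2. Properly colour the edges of $\mathcal X_N$ with colours $1,\dots,\chi$, using Vizing's theorem. If $\{x,x'\}$ has colour $\kappa$, join $(x,z)$ to $(x',z)$ for every $z$ in zone $2\kappa$. We call these edges *rungs*. Each node is on at most one rung.
3. Fewer than $H$ nodes remain. Call them $(0,1),(0,2),\dots$, and join $(0,z)$ to $(1,z)$. They form an incomplete column $0$.

Next, turn each edge of $\mathcal U$ into a directed cycle. An edge between equal heights becomes a cycle of length two. An edge inside a column is directed downwards, and is closed by the path that climbs back one height at a time. Let $\mathcal G$ be the union of these cycles.

The graph $\mathcal G$ is strongly connected and has bounded degrees. No edge raises the height by more than one. All the cycles have length at most $w+1\le b+1$, so there is no blocking. If $b=1$, they all have length two, and $\mathcal G$ is undirected.

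**Proposition IV.3.** *There is a universal $c_1\in(0,1/2]$ such that Proposition IV.1 gives $\mathcal G$ a consensus matrix with $\gamma(P)\ge c_1/(ws^2)$.*

*Proof.* At most $(w+1)\chi+2\le4\chi w$ of the cycles pass through a node. It therefore suffices to show that $1/\lambda(\mathcal U)=O(s^2)$.

Each full column of $\mathcal U$ is the Cartesian product of $\mathcal X_w$ and a path with $2\chi s$ nodes. The algebraic connectivity of a product is the minimum over its factors, so here it is at least $\lambda_0/(\chi s)^2$. Given $f$, let $f_x$ be its mean on column $x\ge1$, and let $\mu$ be the mean of the $f_x$. Then

$$V_1:=\sum_{x\ge1}\sum_z\big(f(x,z)-f_x\big)^2\le(\chi s)^2\,\mathcal D(f)/\lambda_0.$$

For each rung,

$$(f_x-f_{x'})^2\le3\big(f_x-f(x,z)\big)^2+3\big(f(x,z)-f(x',z)\big)^2+3\big(f(x',z)-f_{x'}\big)^2.$$

Sum this over all rungs, of which each edge of $\mathcal X_N$ has $h$. The expansion of $\mathcal X_N$ then gives

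$$V_2:=H\sum_{x\ge1}(f_x-\mu)^2\le\frac{6\chi}{\lambda_0}\big(V_1+\mathcal D(f)\big).$$

The sum of $(f-\mu)^2$ over the full columns equals $V_1+V_2$. Over column $0$ it is at most $2\mathcal D(f)+2(V_1+V_2)$. Hence $\sum_v(f(v)-\bar f)^2\le\sum_v(f(v)-\mu)^2=O(s^2)\,\mathcal D(f)$. □

### C. Iteration time

**Proposition IV.4.** *For every distribution of $\tau$, the graph above satisfies*

$$\theta_b(\mathcal G)=O\!\left(\frac{\Lambda(h)+A(n,h)}{h}\right).$$

*Proof.* Since there is no blocking, every chain is contained in a *walk*, which visits one task per iteration and at each step stays put or follows an edge.

*Step 1: a walk changes column slowly.* Consider a walk of at most $h$ steps. After using a rung of colour $\kappa$, it cannot use a larger colour, because it would have to climb past a whole odd-numbered zone. Its colours are therefore nonincreasing. Successive rungs of one colour only go back and forth along one edge of $\mathcal X_N$.

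It follows that a walk starting in column $x\ge1$ stays in the set $\mathcal R(x)$ formed by column $0$ and the columns within distance $\chi$ of $x$ in $\mathcal X_N$. A walk starting in column $0$ stays in $\mathcal R(0):=\mathcal R(1)$. Each of these sets has at most $\Delta=d^{\chi+1}+1$ elements.

*Step 2: three kinds of tasks.* Write $A=A(n,h)$, and let $J$ be the least positive integer with $2^Jh\ge n$. By (5) and F2,

$$\Pr(\tau>2jA)\le\frac{2^{-j}}{h^2}\quad(1\le j<J),\qquad\mathbb E[\tau\mathbf 1_{\tau>2JA}]\le\frac{2A}{hn}. \tag{10}$$

Call a task *short* if its duration is at most $2A$, *long* if its duration exceeds $2JA$, and *medium* otherwise. By (10), all the long tasks of an iteration have expected total duration at most $2A/h$. For $\tau'=\tau\mathbf 1_{2A<\tau\le2JA}$, the first part of (10) gives

$$\mathbb E\,e^{\tau'/(8A)}\le1+\frac1{h^2}\sum_{j\ge1}2^{-j}e^{(j+1)/4}\le1+\frac3{h^2}. \tag{11}$$

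*Step 3: one column in one period.* Divide the iterations into periods of length $h$. A *box* consists of the tasks of one column in one period, so it has at most $2\chi h^2$ tasks. Let $Y'$ be the total duration of its medium tasks. Let $Y''$ be the weight of its heaviest chain of short tasks.

By (11), $\mathbb E\,e^{Y'/(8A)}\le e^{6\chi}$. Proposition III.2 gives $\mathbb EY''\le\Lambda'$, where $\Lambda'=\Lambda(H+h)$. By F3 with $a=2A$ and $\lambda=1/4$, we get $\mathbb E\,e^{Y''/(8A)}\le e^{\Lambda'/(4A)}$. For $Y=Y'+Y''$, the Cauchy–Schwarz inequality yields

$$\ln\mathbb E\,e^{Y/(16A)}\le3\chi+\frac{\Lambda'}{8A}. \tag{12}$$

The variables $Y$ of different boxes are independent.

*Step 4: many periods.* For a walk over $q$ periods, let $x_t$ be its column at the start of period $t$. By Step 1, $x_{t+1}\in\mathcal R(x_t)$, so there are at most $(N+1)\Delta^q$ possible sequences $(x_t)$. Each sequence confines the walk to at most $\Delta q$ boxes. The short and medium tasks of the walk weigh at most the sum of $Y$ over those boxes. By F4 and (12),

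$$\mathbb E\,T(qh)\le2Aq+16A\Big[\ln(N+1)+q\ln\Delta+\Delta q\Big(3\chi+\frac{\Lambda'}{8A}\Big)\Big].$$

Divide by $qh$ and let $q\to\infty$. Finally, $\Lambda'\le(2\chi+1)^2\Lambda(h)$ by F1. □

*Proof of Theorem II.1(b).* Let $\gamma_0=c_1$. If $n<2\chi$, use the clique with $P=(I+\mathbf 1\mathbf 1^\intercal/n)/2$. Its gap is $1/2$, and its iteration time is at most $n\,\mathbb E\tau\le2\chi\,\theta_{\rm cycle}(n)$.

Otherwise put $g=c_1/\gamma\ge1$ and $n'=n/(2\chi)\ge1$, and choose

$$w=\big\lfloor\min\{b,g,n'\}\big\rfloor,\qquad s=\big\lfloor\min\{\sqrt{g/w},\ n'/w\}\big\rfloor.$$

Both are positive integers, with $w\le b$, $H\le n$ and $ws^2\le g$. Proposition IV.3 gives $\gamma(P)\ge\gamma$.

We have $h\le\sqrt{gw}\le\ell$. If $n'\le\min\{b,g\}$, then $h\ge w\ge n'/2$. If not, then $gw\asymp\ell^2$ and $h\ge\frac12\min\{\sqrt{gw},n'\}$. In both cases $h\asymp\min\{\ell,n\}$.

We now bound the two terms of Proposition IV.4. By F1 and Proposition III.3,

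$$\Lambda(h)/h\le2\Lambda(n)/n\le112\,\theta_{\rm cycle}(n).$$

If $\ell\le n$, then $A(n,h)/h=O(A(n,\ell)/\ell)$, since $A(n,\cdot)$ is nondecreasing. If $\ell>n$, then $A(n,h)\le A(n,n)=M(n^2)\le\Lambda(n)$, so $A(n,h)/h=O(\theta_{\rm cycle}(n))$. □

## V. Evaluation of the Tradeoff

We use Martin's bound for greedy lattice animals [11]. With i.i.d. weights on $\mathbb Z^2$, the heaviest connected set of $m$ sites containing the origin has mean weight $O\big(m\int_0^\infty\Pr(\tau>t)^{1/2}dt\big)$. A monotone set lies on a lattice path from the corner of its array, so Proposition III.3 gives

$$\theta_{\rm cycle}(n)=O\Big(\int_0^\infty\Pr(\tau>t)^{1/2}\,dt\Big). \tag{13}$$

### A. Pareto computation times

In this subsection, constants may depend on the distribution.

**Proposition V.1.** *Fix a distribution with $\Pr(\tau>t)\asymp t^{-\beta}$ for large $t$, where $\beta>2$. For $\gamma\le\gamma_0$,*

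$$\theta^*(n,\gamma,b)\asymp\Psi(n,\ell)\asymp1+\frac{n^{1/\beta}}{(\ell\ln n)^{1-1/\beta}}. \tag{14}$$

*Let $\ell_n=n^{1/(\beta-1)}/\ln n$. As $n\to\infty$, the largest gap compatible with bounded iteration time has order $\min\{b,\ell_n\}/\ell_n^2$.*

*Proof.* Here $M(m)\asymp m^{1/\beta}$, and $\theta_{\rm cycle}(n)\asymp1$ by (13). Thus

$$\frac{A(n,\ell)}{\ell}\asymp\sup_j\ (j\ell)^{1/\beta-1}\min\{2^j\ell,n\}^{1/\beta}.$$

If $\ell>n^{1/(\beta-1)}$, this is $O(1)$, as is the last term of (14). Otherwise the supremum is attained, up to a constant, at $j=\lceil\log_2(n/\ell)\rceil\asymp\ln n$. This proves (14).

The right side of (14) is bounded exactly when $\ell_n=O(\ell)$. By (1), this means that $\gamma=O(b/\ell_n^2)$ and $\gamma=O(1/\ell_n)$. □

For the shape $\beta=3$ used in [1], we obtain the following orders.

| Topologies | Largest gap with bounded iteration time |
|---|---|
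| Ring lattices of [1] | $1/n^2$ |
| All undirected graphs | $(\ln n)^2/n$ |
| All graphs, $b\le\sqrt n/\ln n$ | $b\,(\ln n)^2/n$ |
| All graphs, $b\ge\sqrt n/\ln n$ | $(\ln n)/\sqrt n$ |

For the first row, Proposition III.1 forces the degree to be bounded, and the gap is computed in [1].

At constant gap, (14) diverges with $n$. An approximation that depends only on the degree, like that of [1], therefore cannot remain accurate on large expanders with these tails.

### B. The largest speedup

We can also find the largest gain in throughput over the clique at a given gap.

**Proposition V.2.** *Let $\gamma\le\gamma_0$ and $\bar\ell=\min\{\ell,\sqrt n\}$. The supremum of $M(n)/\theta^*(n,\gamma,b)$ over all distributions of $\tau$ has order $\bar\ell\,\ln(en/\bar\ell^{\,2})$.*

*Proof.* We may replace $\theta^*$ by $\Psi$. For $m=\lceil\sqrt n\,\rceil$, F1 gives $M(n)/m\le\Lambda(m)/m\le2\Lambda(n)/n$. Hence $M(n)/\Psi=O(\sqrt n)$. If $x=n/\ell^2\ge1$, the term $j=\lceil\log_2(2x)\rceil$ of (5) also gives $M(n)/\Psi\le j\ell$. This proves the upper bound.

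Conversely, let $\tau$ be Bernoulli with mean $1/n$. Then $M(n)\ge1/2$ and $M(m)\le\min\{1,m/n\}$ for all $m$, while $\theta_{\rm cycle}(n)=O(n^{-1/2})$ by (13). If $x<1$, then $A(n,\ell)/\ell\le n^{-1/2}$. If $x\ge1$, then

$$A(n,\ell)\le\sup_j\min\{1/j,\ 2^j/x\}=O\big(1/\ln(ex)\big),$$

and $n^{-1/2}=1/(\ell\sqrt x)=O\big(1/(\ell\ln(ex))\big)$. □

### C. Convergence guarantees

Small gaps become useful when the local functions resemble each other, as observed in [12]. For completeness we prove a bound of this known type that covers our non-symmetric matrices.

**Proposition V.3.** *Let each $F_i$ be convex with subgradients of norm at most $L$ on $X$, and let each $F_i-F$ be $\delta L$-Lipschitz on $X$. Suppose that all nodes start from one point of $X$ within distance $R$ of a minimizer $\mathbf x^*$, that all $p_{ii}\ge1/2$, and that $\gamma(P)>0$. For a suitable constant $\alpha$, the average $\hat{\mathbf x}$ of the iterates (2) over all nodes and $0\le k<K$ satisfies*

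$$F(\hat{\mathbf x})-F(\mathbf x^*)\le RL\sqrt{\big(3+2\delta^2/\gamma(P)\big)/K}.$$

*Proof.* At a given iteration, let $Z$ and $G$ have rows $\mathbf x_i-\mathbf x^*$ and $\mathbf g_i$, and use Frobenius norms. Let $\mathbf y$ be the mean of the $\mathbf x_i$, and put $\eta^2=\sum_i\|\mathbf x_i-\mathbf y\|^2$ and $\xi=\|Z-PZ\|$.

Inequality (9) holds because $p_{ii}\ge1/2$, and it gives $\|Z\|^2-\|PZ\|^2\ge\xi^2$. The gap gives $\|Z\|^2-\|PZ\|^2\ge\gamma(P)\eta^2$. Convexity and the Lipschitz assumption give

$$\langle G,Z\rangle\ge\sum_i\big(F_i(\mathbf x_i)-F_i(\mathbf x^*)\big)\ge n\big(F(\mathbf y)-F(\mathbf x^*)\big)-\delta L\sqrt n\,\eta.$$

Projection is nonexpansive, so the next value of $\|Z\|^2$ is at most

$$\begin{aligned}\|PZ-\alpha G\|^2&\le\|Z\|^2-\tfrac12\xi^2-\tfrac12\gamma(P)\eta^2-2\alpha\langle G,Z\rangle+2\alpha L\sqrt n\,\xi+\alpha^2L^2n\\&\le\|Z\|^2-2\alpha n\big(F(\mathbf y)-F(\mathbf x^*)\big)+\alpha^2L^2n\big(3+2\delta^2/\gamma(P)\big).\end{aligned}$$

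The last step maximizes over $\xi$ and $\eta$. Sum over $K$ iterations, use convexity, and optimize $\alpha$. □

As $\epsilon\to0$, the resulting guarantee on the expected time to reach accuracy $\epsilon$ has order $(RL/\epsilon)^2\,\mathcal T$, where

$$\mathcal T=\theta_b(\mathcal G)\big(1+\delta^2/\gamma(P)\big).$$

For $\delta=1$ this is the criterion $\theta/\gamma$ of [1], within a factor of two.

**Proposition V.4.** *Let $0<\delta\le1$ and $\ell_\delta=\lceil\min\{\sqrt b/\delta,\ 1/\delta^2\}\rceil$. The infimum of $\mathcal T$ over all $n$-node graphs and consensus matrices has order $\Psi(n,\ell_\delta)$. This order is attained with all $p_{ii}\ge1/2$.*

*Proof.* By (5) and F1, the function $\ell\mapsto\ell\,\Psi(n,\ell)$ is nondecreasing. It grows by a factor of at most $q^2$ when $\ell$ is multiplied by an integer $q$.

If $\gamma(P)\ge\delta^2$, the lower bound is Theorem II.1(a). If $\gamma(P)=\delta^2/t$ with $t>1$, the corresponding $\ell$ lies in $[\ell_\delta,2t\ell_\delta]$. Hence $235\,\mathcal T\ge t\,\Psi(n,\ell)\ge\Psi(n,\ell_\delta)/2$.

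For the upper bound, apply Theorem II.1(b) with $\gamma=\gamma_0\delta^2$, for which $\ell\asymp\ell_\delta$. □

For example, take Pareto times with $\beta=3$, and let $\delta=n^{-1/4}$. The best $\mathcal T$ has order $n^{1/3}$ on the clique and order $n^{1/6}(\ln n)^{-2/3}$ among undirected graphs. On our directed graphs with $b\ge\sqrt n$, it is bounded.

## VI. Related Work and Discussion

The model and the design question come from [1]. Lipman and Stout [13] analyse local synchronization on the directed cycle with geometric times. Zeng, Chaintreau, Towsley and Xia [14] characterize scalable fork-join networks with light-tailed times and fixed buffers, and show that bounded degree is necessary. Proposition IV.2 shows that it is no longer necessary if buffers may grow. For regularly varying times and fixed buffers, Zeng, Tan and Xia [8] give a necessary condition and a sufficient condition for scalability, in terms of two notions of dimension. These works do not impose a spectral gap. The truncation and block arguments in our proofs are standard in the study of greedy lattice animals [11].

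Luo et al. [6] bound the lag between two executors in terms of directed distances and the number of tokens. Our theorem quantifies what the tokens are worth. With a constant number of them, directed graphs improve the tradeoff over undirected ones by at most a constant factor.

Proposition III.4 interpolates between two known diameter bounds. One has order $(\ln n)/\sqrt\gamma$ and holds for undirected graphs [9]. The other has order $(\ln n)/\gamma$ and holds for directed graphs [15]. Chains that climb slowly and fall quickly are familiar from the winning-streak example [16], and stretching an expander into paths is a standard way to enlarge its diameter. Liang et al. [17] obtain optimization lower bounds linear in the inverse gap on directed networks, using column-stochastic matrices. Our graphs are doubly stochastic, respect a given buffer size, and have optimal throughput for all distributions simultaneously. We know of no earlier matching bounds for this tradeoff.

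Two limitations should be kept in mind. First, we have not optimized the constants, and those of the construction are large, so the results describe scaling rather than a recommended design for small clusters. Second, our lower bounds concern throughput at a given gap, and convergence *guarantees* expressed through that gap. They are not lower bounds on the error of DSM on a particular problem. Accelerated methods [18] and asynchronous methods [19] obey different guarantees.

## VII. Conclusions

For i.i.d. computation times and doubly stochastic weights, we have found the order of the smallest iteration time compatible with a given buffer size and a given spectral gap below an absolute constant. Both constraints act through the single length (1), and one bounded-degree graph is optimal, up to a constant factor, for every distribution. One-way links turn buffer space into spectral gap, and under heavy tails the resulting gain over undirected graphs is polynomial in the number of executors. The sharp constants remain open.

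## References

[1] G. Neglia, G. Calbi, D. Towsley, and G. Vardoyan, "The role of network topology for distributed machine learning," in *Proc. of IEEE INFOCOM*, 2019.

[2] A. Kadav and E. Kruus, "ASAP: Asynchronous approximate data-parallel computation," arXiv:1612.08608, 2016.

[3] A. Nedić, A. Olshevsky, and M. G. Rabbat, "Network topology and communication-computation tradeoffs in decentralized optimization," *Proc. of the IEEE*, vol. 106, no. 5, 2018.

[4] J. C. Duchi, A. Agarwal, and M. J. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Trans. on Automatic Control*, vol. 57, no. 3, 2012.

[5] Y. Dallery, Z. Liu, and D. Towsley, "Equivalence, reversibility, symmetry and concavity properties in fork-join queuing networks with blocking," *J. ACM*, vol. 41, no. 5, 1994.

[6] Q. Luo, J. Lin, Y. Zhuo, and X. Qian, "Hop: Heterogeneity-aware decentralized training," in *Proc. of ASPLOS*, 2019.

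[7] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[8] Y. Zeng, J. Tan, and C. H. Xia, "Fork and join queueing networks with heavy tails: Scaling dimension and throughput limit," *J. ACM*, vol. 68, no. 3, 2021.

[9] N. Alon and V. D. Milman, "$\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators," *J. Combin. Theory Ser. B*, vol. 38, 1985.

[10] N. Alon, "Explicit expanders of every degree and size," *Combinatorica*, vol. 41, 2021.

[11] J. B. Martin, "Linear growth for greedy lattice animals," *Stochastic Processes and their Applications*, vol. 98, 2002.

[12] G. Neglia, C. Xu, D. Towsley, and G. Calbi, "Decentralized gradient methods: Does topology matter?" in *Proc. of AISTATS*, 2020.

[13] J. Lipman and Q. F. Stout, "Analysis of delays caused by local synchronization," *SIAM J. on Computing*, vol. 39, 2010.

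[14] Y. Zeng, A. Chaintreau, D. Towsley, and C. H. Xia, "Throughput scalability analysis of fork-join queueing networks," *Operations Research*, 2018.

[15] F. Chung, "The diameter and Laplacian eigenvalues of directed graphs," *Electronic J. of Combinatorics*, vol. 13, 2006.

[16] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.

[17] L. Liang, X. Huang, R. Xin, and K. Yuan, "Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm," arXiv:2312.04928, 2023.

[18] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," in *Proc. of NeurIPS*, 2018.

[19] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218, 2024.
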